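\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{parskip}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[final]{hyperref}

\newcommand{\dx}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Explicit mean waiting and batch sojourn times\\ in asymmetric cyclic polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stable cyclic polling system with $N$ queues, Poisson batch arrivals, and gated or exhaustive service at each queue. We assume finite second moments, but no symmetry. The mean waiting time at every queue and the mean batch sojourn time are each expressed through one integral of an explicit rational function. Suppose that the customers of a batch choose their queues independently, which includes the classical model without batches. Then all $N$ mean waiting times follow exactly in $O(N\log^2N)$ arithmetic operations, whatever the load; the best earlier count known to us is $O(N^3)$. The same bound holds for the mean batch sojourn time if the batch size is also bounded. For arbitrary batches $O(N^2)$ operations suffice, given certain statistics of a single batch. Finally, for independent choices, a common discipline and switch-over times attached to the queues, an index rule gives the visit order that minimizes the mean waiting time at a given queue. Minimizing the sum of two mean waiting times is NP-hard.
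\end{abstract}

\section{Introduction}
\label{sec:Intro}
In a cyclic polling system one server attends to $N$ queues in turn. The model is a standard tool in communication, production and traffic; see the surveys \cite{Boon2011,Borst2018}. When customers arrive in batches that are spread over the queues, it also describes milk-run order picking. A batch is then an order, and the quantity of interest is the batch sojourn time, which ends when the last item of the order has been picked \cite{Gaast2017}.

Engels, Adan, Boxma and Resing \cite{Engels2023} obtain a closed form for the mean batch sojourn time when the queues are replaced by a continuum of uniformly distributed locations on a circle. For non-uniform locations they give an iterative algorithm \cite{Engels2025}. One of their reasons for passing to the circle is that the discrete model is believed to lack explicit formulas, and to require a large linear system instead. The same belief has motivated many approximations; see \cite{Boon2011b} and the references there.

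The exact analysis of the asymmetric discrete model has a long history. Without batches, the approach of Cooper \cite{Cooper1970} and Eisenberg \cite{Eisenberg1972} leads to about $N^3$ linear equations for the mean waiting times. The station time method of Ferguson and Aminetzah \cite{Ferguson1985} and the mean value analysis of Winands et al.\ \cite{Winands2006} use about $N^2$ equations. Sarkar and Zangwill \cite{Sarkar1989} use $N$ equations and $O(N^3)$ operations. The descendant set method of Konheim et al.\ \cite{Konheim1994} sums an infinite series for each queue, and slows down as the load approaches one. Closest to our work is the individual station technique of Srinivasan et al.\ \cite{Srinivasan1996}. It is exact, takes $O(N^2)$ operations per queue at any load, and gives closed forms for three queues. To our knowledge, $O(N^3)$ is thus the best exact operation count for all queues together. With batches, Levy and Sidi \cite{Levy1991} derive linear equations for the mean waiting times, and van der Gaast et al.\ \cite{Gaast2017} obtain the mean batch sojourn time from about $N^2$ equations. What is known explicitly for general $N$ is one weighted sum of the mean waiting times, through the pseudo-conservation law \cite{Boxma1989}.

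Here we solve the asymmetric discrete model explicitly, for any mixture of gated and exhaustive queues and any batch distribution, assuming stability and finite second moments. As an example, take exhaustive service without batches. Let queue $j$ have arrival rate $\lambda_j$, service time $B_j$ and load $\rho_j$. Let $S_j$ be the switch-over time into queue $j$, and $c$ the mean cycle time. With $z=e^{\mathrm{i}\omega}$, the mean waiting time at queue $N$ is
\[
\frac{1-\rho_N}{2}\Bigg[c+\sum_{j=1}^N\Big(\lambda_j\EE[B_j^2]+\frac{\Var(S_j)}{c}\Big)\frac1{2\pi}\int_0^{2\pi}\bigg|\frac{(1-z)\prod_{r<j}(1-\rho_r+\rho_rz)}{\prod_{r=1}^N(1-\rho_r+\rho_rz)-z}\bigg|^2\dx\omega\Bigg].
\]
In general, too, the numerators are products along the cycle, and the denominator is the same for all queues and all visit orders. Our contributions rest on this structure.
\begin{itemize}
\item Theorem \ref{thm:main} gives integral formulas for all mean waiting times and for the mean batch sojourn time.
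\item Theorem \ref{thm:cost} evaluates them exactly. If the customers of a batch choose their queues independently, all mean waiting times together cost $O(N\log^2N)$ arithmetic operations. So does the mean batch sojourn time if the batch size is also bounded. Arbitrary batches cost $O(N^2)$ operations, given the relevant statistics of one batch.
\item For independent choices and a common discipline, Corollary \ref{cor:bounds} gives elementary bounds for each individual mean waiting time. If the switch-over times are attached to the queues, Theorem \ref{thm:order} finds the best visit order for one queue by sorting, and shows that the problem for two queues is NP-hard.
\end{itemize}

Several ingredients come from earlier work. Our treatment of a tagged batch follows \cite{Engels2023,Gaast2017}. The linear recursion for the visit times underlies the station time method \cite{Ferguson1985}, and its impulse response consists essentially of the coefficients of the descendant set method \cite{Konheim1994}. Writing covariances as integrals over the unit circle is standard for time series \cite{Brockwell1991}. Finally, our algorithm for arbitrary batches uses a discrete version of the step in \cite{Engels2023} that turns an integral equation into a local relation between a point and its mirror image.

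Section \ref{sec:Model} introduces the model. We derive the formulas in Section \ref{sec:Means} and the algorithms in Section \ref{sec:Cost}. Section \ref{sec:Order} treats the bounds and the visit order.

\section{Model description and preliminaries}
\label{sec:Model}
A cycle consists of $M=2N$ \emph{stages}: $N$ visits alternating with $N$ switch-overs. We number the successive stages by $k\in\mathbb{Z}$ and name a queue after any of its visits. All parameters are $M$-periodic in each stage index. Every queue is served in order of arrival. A \emph{gated} visit serves the customers present at its start, and an \emph{exhaustive} visit lasts until the queue is empty.

Batches arrive in a Poisson stream of rate $\lambda$ and are i.i.d. A batch brings $K_l$ customers to queue $l$, where $\EE[K_l]>0$. The joint distribution of the $K_l$ is arbitrary, and the batch size is $K=\sum_{l=1}^MK_l\ge1$. Service times at queue $l$ are distributed as $B_l>0$, and switch-over $k$ takes a time $S_k$. Arrivals, service times and switch-over times are all independent, and $K$, $B_l$ and $S_k$ have finite second moments. We set $S_k=0$ for a visit and $K_k=B_k=0$ for a switch-over.

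Let $X_l$ be the work that one batch brings to queue $l$, and put
\[
\lambda_l=\lambda\EE[K_l],\qquad \rho_l=\lambda\EE[X_l],\qquad \sigma_{ij}=\lambda\EE[X_iX_j],\qquad \rho=\sum_{l=1}^M\rho_l,\qquad \alpha=\sum_{k=1}^M\EE[S_k].
\]
We assume $\rho<1$ and $\alpha>0$. The queue lengths at the starts of the cycles then form a subcritical multi-type branching process with immigration \cite{Resing1993,Gaast2017}, whose stationary distribution has finite second moments \cite{Kevei2021}. We work in steady state. Stage $k$ starts at time $t_k$ and has length $\theta_k=t_{k+1}-t_k$. The sequence $(\theta_k)$ is square integrable, and stationary under a shift by $M$. The mean cycle time $c$ and the fraction of time $q_k$ spent in stage $k$ are
\[
c=\frac{\alpha}{1-\rho},\qquad q_k=\frac{\EE[\theta_k]}{c}=\rho_k+\frac{\EE[S_k]}{c}.
\]
We write $W_l$ for the waiting time of an arbitrary customer at queue $l$, and $S^B$ for the time between the arrival of a batch and the departure of its last customer.

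The disciplines are encoded by
\[
(g_k,e_k)=\begin{cases}(\rho_k,0)&\text{for a gated visit},\\ (0,\rho_k)&\text{for an exhaustive visit},\\ (0,0)&\text{for a switch-over},\end{cases}\qquad\qquad \nu_k=1+g_k-e_k.
\]
The \emph{window} of stage $l$ is $\A_l=\{l-M+1,\dots,l\}$ if $l$ is an exhaustive visit, and $\A_l=\{l-M,\dots,l-1\}$ otherwise. Visit $l$ serves exactly the customers who reach its queue during the stages in $\A_l$. Put $k'=k$ if $k$ is an exhaustive visit, and $k'=k+1$ otherwise. Then $k\in\A_l$ if and only if $k'\le l<k'+M$.

\begin{definition}
The system has \emph{independent locations} if, given $K$, each customer of a batch independently joins queue $l$ with probability $p_l$. We set $p_k=0$ for a switch-over, and write $\tilde K(\cdot)$ for the generating function of $K$.
\end{definition}

This is the asymmetric discrete version of the model in \cite{Engels2023}. For $K\equiv1$ it is the classical model with independent Poisson arrivals. With independent locations we have, for $1\le i,j\le M$,
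\begin{equation}
\label{eq:chi}
\sigma_{ij}=\delta_{ij}\lambda_i\EE[B_i^2]+\chi\rho_i\rho_j,\qquad\text{where }\chi=\frac{\EE[K(K-1)]}{\lambda\EE[K]^2},
\end{equation}
and we define
\begin{equation}
\label{eq:v}
v_k=c\lambda_k\EE[B_k^2]+\Var(S_k)+\chi cq_k.
\end{equation}

Our formulas use the following polynomials in $z$, where $s=1-z$:
\[
G_k=1+g_ks,\qquad E_k=1-e_ks,\qquad G=\prod_{k=1}^MG_k,\qquad E=\prod_{k=1}^ME_k,\qquad D=\frac{E-zG}{s}.
\]
Note that $D(1)=1-\rho$, and that $D$ does not depend on the order of the queues. We show below that $D$ has no zeros in the closed unit disc. For a Laurent polynomial $P$ we write
\[
\langle P\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{P(e^{\mathrm{i}\omega})}{|D(e^{\mathrm{i}\omega})|^2}\,\dx\omega .
\]
If $P$ has real coefficients, then on the unit circle $\overline{P}(z)=P(1/z)$ and $|P|^2$ are Laurent polynomials too.

\section{The mean waiting times and the mean batch sojourn time}
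\label{sec:Means}
The derivation has five steps. In {\bf Step 1} we follow a tagged batch, and express both means in the second moments of the stage lengths. {\bf Step 2} gives a linear recursion for these lengths, which we solve in {\bf Step 3}. {\bf Step 4} shows that batches with independent locations can be traded for extra variance of the stages. {\bf Step 5} collects the results.

\subsection{Step 1: A tagged batch}
Let $Q(k,m)=\EE[\theta_k\theta_m]$. For $k\in\A_l$ define
\begin{equation}
\label{eq:f}
f(k,l)=\frac1c\bigg\{(1-\rho_l)\Big(\tfrac12Q(k,k)+\sum_{m=k+1}^lQ(k,m)\Big)+g_lQ(k,l)\bigg\}.
\end{equation}
Further, put $\gamma_{ll}=1$ and
\[
\gamma_{ml}=\frac1{1-e_m}\prod_{m<r<l}\frac{1+g_r}{1-e_r},\qquad m<l .
\]
This is the counterpart of the factor $\exp(\rho x)$ in \cite{Engels2023}. Since $\frac{\rho_m}{1-e_m}=\frac{1+g_m}{1-e_m}-1$, telescoping gives
\begin{equation}
\label{eq:tele}
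\sum_{m=k'}^{l-1}\rho_m\gamma_{ml}=\gamma_{kl}-1,\qquad k\in\A_l .
\end{equation}
A batch that arrives in stage $k$ is completed in visit $L_k=\max\{l: k'\le l<k'+M,\ K_l>0\}$. We put
\[
\beta_k=\EE\Big[\sum_{m=k'}^{L_k}X_m\gamma_{mL_k}\Big].
\]
The numbers $\PP(L_k=l)$ and $\beta_k$ are expectations over a single batch, and do not involve the state of the system.

\begin{lemma}
\label{lem:tagged}
For every queue $l$,
\begin{align}
\label{eq:Wgen}
\EE[W_l]&=\sum_{k\in\A_l}\bigg\{f(k,l)+q_k\sum_{m=k'}^{l-1}\frac{\sigma_{ml}}{\rho_l}\gamma_{ml}\bigg\}+\frac{\EE[K_l(K_l-1)]}{2\EE[K_l]}\EE[B_l].
\end{align}
Moreover,
\begin{align}
\label{eq:Sgen}
\EE[S^B]&=\sum_{k=1}^M\bigg\{\sum_{l=k'}^{k'+M-1}\PP(L_k=l)f(k,l)+q_k\beta_k\bigg\}.
\end{align}
\end{lemma}
\begin{proof}
Let $\tau_l$ be the end of the window $\A_l$, so $\tau_l=t_l$ for a gated visit and $\tau_l=t_{l+1}$ for an exhaustive one. Fix a time $t$ in stage $k\in\A_l$. Condition on the history up to $t$, including the service times of the customers who have arrived.

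Suppose that a customer without work joins queue $l$ at time $t$. The work that is done after her in visit $l$ is the work that reaches her queue in $(t,\tau_l]$. By Wald's identity, her mean waiting time is the conditional mean of
\begin{equation}
\label{eq:virtual}
t_{l+1}-t-\rho_l(\tau_l-t)=(1-\rho_l)(t_{l+1}-t)+g_l\theta_l .
\end{equation}
Integrate this over $t\in[t_k,t_{k+1})$, take the expectation and divide by $c$. This shows that stage $k$ contributes $f(k,l)$ to the time average of her waiting time.

Now insert at time $t$ a tagged batch with work $(X_m)$. Let $u_m$ be the resulting increase in the conditional mean of $t_m$, so that $u_{k'}=0$. For a visit $m$ with $k'\le m<k'+M$, the conditional mean of $\theta_m$ is the work that has arrived for that visit by time $t$, plus $\rho_m$ times the conditional mean of $\tau_m-t$. Switch-overs are not affected by the batch. Hence
\[
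u_{m+1}-u_m=X_m+g_mu_m+e_mu_{m+1},\qquad\text{so that}\qquad u_l=\sum_{m=k'}^{l-1}X_m\gamma_{ml}.
\]
Place the customer without work directly behind the tagged batch. The mean of \eqref{eq:virtual} increases by $(1-e_l)u_{l+1}-g_lu_l=u_l+X_l$. Taking $l=L_k$ and using PASTA gives \eqref{eq:Sgen}.

An arbitrary customer at queue $l$ sees her own batch biased by $K_l$. Under this bias the mean of $X_m$ at another queue is $\EE[K_lX_m]/\EE[K_l]=\sigma_{ml}/\rho_l$. Of $X_l$ she only waits for the part ahead of her, and the mean of that part is the last term of \eqref{eq:Wgen}.
\end{proof}

\subsection{Step 2: A recursion for the stage lengths}
It remains to find $Q(k,m)=c^2q_kq_m+R(k,m)$, where $R(k,m)=\EE[x_kx_m]$ and $x_k=\theta_k-cq_k$.

\begin{lemma}
\label{lem:rec}
The centered stage lengths satisfy
\begin{equation}
\label{eq:rec}
x_l=\rho_l\sum_{k\in\A_l}x_k+\xi_l,\qquad l\in\mathbb{Z},
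\end{equation}
where the $\xi_l$ have mean zero and covariances
\begin{equation}
\label{eq:C}
C_{ij}=\delta_{ij}\Var(S_i)+c\,\sigma_{ij}\sum_{k\in\A_i\cap\A_j}q_k .
\end{equation}
In particular, $C_{ij}=0$ if $|i-j|\ge M$.
\end{lemma}
\begin{proof}
Let $\zeta_{kl}$ be the work that reaches queue $l$ during stage $k$, minus $\rho_l\theta_k$; it is zero if $l$ is a switch-over. By the definition of the windows, \eqref{eq:rec} holds with $\xi_l=S_l-\EE[S_l]+\sum_{k\in\A_l}\zeta_{kl}$.

The time $S_k$ is independent of the history up to $t_k$. Given that history and $S_k$, the length $\theta_k$ is an integrable stopping time for the compound Poisson input after $t_k$. By Wald's first and second identities, the vector $\zeta_k=(\zeta_{kl})_l$ has conditional mean zero, and $\EE[\zeta_{ki}\zeta_{kj}]=\sigma_{ij}\EE[\theta_k]$. Thus
\[
\dots,\ S_k-\EE[S_k],\ \zeta_k,\ S_{k+1}-\EE[S_{k+1}],\ \zeta_{k+1},\ \dots
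\]
are martingale differences. They are therefore uncorrelated, and \eqref{eq:C} follows.
\end{proof}

\subsection{Step 3: Solution of the recursion}
Let $D_j=(E/E_j-zG/G_j)/s$ be the polynomial $D$ of the cycle from which stage $j$ has been removed. Define
\begin{equation}
\label{eq:H}
H_{jj}=D_j,\qquad H_{kj}=\rho_k\prod_{j<r<k}G_r\prod_{k<r<j+M}E_r\quad\text{for } j<k<j+M,
\end{equation}
and
\begin{equation}
\label{eq:U}
U_{kj}=\prod_{j<r<k}G_r\prod_{k\le r<j+M}E_r\quad\text{for } j<k\le j+M .
\end{equation}
Extend both to all $k\in\mathbb{Z}$ by $H_{k-M,j}=zH_{kj}$ and $U_{k-M,j}=zU_{kj}$. By periodicity, also $H_{k,j+M}=zH_{kj}$ and $U_{k,j+M}=zU_{kj}$.

\begin{lemma}
\label{lem:H}
For all $j,k\in\mathbb{Z}$ the following hold.
\begin{enumerate}
\item[(i)] $\sum_{m=k-M}^{k-1}H_{mj}=U_{kj}$.
\item[(ii)] $H_{kj}-\rho_k\sum_{m\in\A_k}H_{mj}$ equals $z^nD$ if $k=j-nM$ with $n\in\mathbb{Z}$, and equals zero otherwise.
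\item[(iii)] $D(z)\ne0$ for $|z|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $U_{m+1,j}-U_{mj}=sH_{mj}$ for all $m$. For $j<m<j+M$ this follows from $G_m-E_m=s\rho_m$. For $m=j$ it follows from $U_{j+1,j}=E/E_j$ and $U_{jj}=zG/G_j$. Summing over $k-M\le m<k$ gives $(1-z)U_{kj}$ on the left, which proves (i).

For (ii) we may assume $j\le k<j+M$. By (i),
\[
\rho_k\sum_{m\in\A_k}H_{mj}=g_kU_{kj}+e_kU_{k+1,j}.
\]
If $k>j$, this equals $H_{kj}$, because $g_kE_k+e_kG_k=\rho_k$. If $k=j$, then
\[
s\big(H_{jj}-g_jU_{jj}-e_jU_{j+1,j}\big)=E_jU_{j+1,j}-G_jU_{jj}=E-zG=sD .
\]

For (iii), suppose that $D(z)=0$ with $|z|\le1$. The $H_{kM}$ with $k\le M$ are polynomials, and (ii) gives
\[
|H_{kM}(z)|\le\rho_k\sum_{m=1}^M|H_{mM}(z)|,\qquad 1\le k\le M.
\]
Summing over $k$ and using $\rho<1$ shows that all these values vanish. In particular $D_M(z)=0$. The argument is algebraic and applies to a cycle with any number of stages, so we can remove the stages one at a time. We end with the empty cycle, whose polynomial is $(1-z)/s=1$. This is a contradiction.
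\end{proof}

Let $h_{kj}$ be the constant term of the Laurent series of $H_{kj}/D$ at zero. Then
\begin{equation}
\label{eq:hseries}
\frac{H_{kj}}{D}=\sum_nh_{k,j-nM}\,z^n ,
\end{equation}
and the coefficients decay geometrically, by (iii). For $k<j$ the polynomial $H_{kj}$ is divisible by $z$. Together with (ii) this gives
\begin{equation}
\label{eq:h}
h_{kj}=0\quad\text{for }k<j,\qquad\quad h_{kj}=\rho_k\sum_{m\in\A_k}h_{mj}+\delta_{kj}\quad\text{for all }k.
\end{equation}
In particular, $h_{jj}=1/(1-e_j)$.

\begin{proposition}
\label{prop:cov}
Let $(\xi_l)$ be any centered sequence whose covariances satisfy $C_{i+M,j+M}=C_{ij}$, and $C_{ij}=0$ for $|i-j|\ge M$. Then $x_k=\sum_{j\le k}h_{kj}\xi_j$ is the only solution of \eqref{eq:rec} that is bounded in $L^2$, and
\begin{equation}
\label{eq:R}
\EE[x_kx_m]=\sum_{j=1}^M\ \sum_{i:\,|i-j|<M}C_{ij}\,\big\langle H_{ki}\overline{H_{mj}}\big\rangle .
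\end{equation}
\end{proposition}
\begin{proof}
The series is bounded in $L^2$, and it solves \eqref{eq:rec} by \eqref{eq:h}. For the difference of two bounded solutions, let $n_l$ be the supremum of its $L^2$ norms over the stages $l+M\mathbb{Z}$. Then $n_l\le\rho_l\sum_{k=1}^Mn_k$, so all $n_l$ vanish. By \eqref{eq:hseries} and Parseval's identity,
\[
\big\langle H_{ki}\overline{H_{mj}}\big\rangle=\sum_nh_{k,i-nM}\,h_{m,j-nM}.
\]
The right-hand side of \eqref{eq:R} therefore equals $\sum_{i,j\in\mathbb{Z}}C_{ij}h_{ki}h_{mj}=\EE[x_kx_m]$.
\end{proof}

\subsection{Step 4: Batches with independent locations}
By Proposition \ref{prop:cov}, uncorrelated noise with periodic variances $v_j$ would give the covariances
\begin{equation}
\label{eq:Rhat}
\hat R_v(k,m)=\sum_{j=1}^Mv_j\big\langle H_{kj}\overline{H_{mj}}\big\rangle .
\end{equation}
Take $v$ from \eqref{eq:v}, and let $\hat f(k,l)$ be the expression \eqref{eq:f} with $Q(k,m)$ replaced by $c^2q_kq_m+\hat R_v(k,m)$. For $j\in\A_l$ put
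\begin{equation}
\label{eq:J}
J_{lj}=\Big\langle\prod_{r\in\A_l,\ r<j}|E_r|^2\prod_{r\in\A_l,\ r>j}|G_r|^2\Big\rangle .
\end{equation}

\begin{proposition}
\label{prop:indep}
With independent locations we have, for every visit $l$,
\begin{align}
\label{eq:fshift}
f(k,l)&=\hat f(k,l)-\chi q_k\Big(\gamma_{kl}-\frac{1-\rho_l}{2}\Big),\qquad k\in\A_l,\\
\label{eq:fsum}
\sum_{k\in\A_l}\hat f(k,l)&=\frac{\nu_l}{2c}\Big(c^2+\sum_{j\in\A_l}v_jJ_{lj}\Big).
\end{align}
\end{proposition}
\begin{proof}
Take independent centered Gaussian variables $\varepsilon_k$ and $\eta_k$, $k\in\mathbb{Z}$, with variances $v_k-\chi cq_k$ and $\chi cq_k$. Let $\hat x$ solve \eqref{eq:rec} with noise $\varepsilon+\eta$, so that $\hat x$ has covariances $\hat R_v$. Then $\hat x-\eta$ solves \eqref{eq:rec} with noise $\varepsilon_l+\rho_l\sum_{k\in\A_l}\eta_k$. By \eqref{eq:chi}, this noise has the covariances \eqref{eq:C}. Hence $\hat x-\eta$ has covariances $R$. As $\EE[\hat x_m\eta_k]=\chi cq_kh_{mk}$, we find
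\[
\hat R_v(k,m)-R(k,m)=\chi cq_k\cdot\begin{cases}h_{mk},&m>k,\\ 2h_{kk}-1,&m=k.\end{cases}
\]
Put $u_m=\sum_{r<m}h_{rk}$. Substitution in \eqref{eq:f}, where $g_l=0$ if $l=k$, gives
\[
\hat f(k,l)-f(k,l)=\chi q_k\Big\{(1-e_l)u_{l+1}-g_lu_l-\frac{1-\rho_l}{2}\Big\}.
\]
By \eqref{eq:h} we have $u_{k+1}=1/(1-e_k)$, and $(1-e_m)u_{m+1}=(1+g_m)u_m$ for $k<m\le l$. So $(1-e_l)u_{l+1}-g_lu_l$ equals $u_l=\gamma_{kl}$ if $l>k$, and equals $1=\gamma_{kk}$ if $l=k$. This proves \eqref{eq:fshift}.

Next put $\hat\theta_k=cq_k+\hat x_k$ and $T=\sum_{k\in\A_l}\hat\theta_k$. If $l$ is exhaustive, \eqref{eq:f} gives $c\sum_k\hat f(k,l)=(1-\rho_l)\EE[T^2]/2$. If $l$ is gated, there is an additional term $\EE[T\hat\theta_l]$. It equals $\rho_l\EE[T^2]$, because $\hat\theta_l=\rho_lT+\varepsilon_l+\eta_l$ and $T$ depends only on earlier noise. In both cases we obtain $\nu_l\EE[T^2]/2$.

Finally, $\EE[T]=c$. Write $\A_l=\{n-M,\dots,n-1\}$. By \eqref{eq:Rhat} and Lemma \ref{lem:H}(i), $\Var(T)=\sum_{j=1}^Mv_j\langle|U_{nj}|^2\rangle$. The summand is periodic in $j$, and for $j\in\A_l$ it equals $v_jJ_{lj}$ by \eqref{eq:U}.
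\end{proof}

\subsection{Step 5: Determination of the means}

\begin{theorem}
\label{thm:main}
Consider the system of Section \ref{sec:Model}.
\begin{enumerate}
\item[(a)] For arbitrary batches, $\EE[W_l]$ and $\EE[S^B]$ are given by \eqref{eq:f}, \eqref{eq:Wgen} and \eqref{eq:Sgen}, with
\[
Q(k,m)=c^2q_kq_m+\sum_{j=1}^M\ \sum_{i:\,|i-j|<M}C_{ij}\,\big\langle H_{ki}\overline{H_{mj}}\big\rangle .
\]
\item[(b)] With independent locations,
\begin{equation}
\label{eq:W}
\EE[W_l]=\frac{\nu_l}{2}\Big(c+\frac1c\sum_{j\in\A_l}v_jJ_{lj}\Big)-\frac{\chi}{2}.
\end{equation}
Moreover, with $P_{kl}=\sum_{m=k'}^lp_m$,
\begin{equation}
\label{eq:S}
\begin{aligned}
\EE[S^B]=\sum_{k=1}^M\sum_{l=k'}^{k'+M-1}\bigg\{&\big[\tilde K(P_{kl})-\tilde K(P_{k,l-1})\big]\Big[\hat f(k,l)-\chi q_k\Big(\gamma_{kl}-\frac{1-\rho_l}{2}\Big)\Big]\\
&+\frac{q_k}{\lambda\EE[K]}\Big[(\gamma_{kl}-1)\big(\tilde K'(P_{kl})-\tilde K'(P_{k,l-1})\big)+\rho_l\tilde K'(P_{kl})\Big]\bigg\}.
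\end{aligned}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) combines Lemmas \ref{lem:tagged} and \ref{lem:rec} with Proposition \ref{prop:cov}.

With independent locations, $\sigma_{ml}/\rho_l=\chi\rho_m$ in \eqref{eq:Wgen}, and the last term of \eqref{eq:Wgen} equals $\chi\rho_l/2$. By \eqref{eq:tele} and \eqref{eq:fshift} the terms with $\gamma_{kl}$ cancel. Since the $q_k$ in a window sum to one,
\[
\EE[W_l]=\sum_{k\in\A_l}\hat f(k,l)+\frac{\chi(1-\rho_l)}{2}-\chi+\frac{\chi\rho_l}{2}.
\]
Now \eqref{eq:fsum} gives \eqref{eq:W}.

The event $\{L_k\le l\}$ says that all customers of the batch join the queues $k',\dots,l$. Its probability is $\tilde K(P_{kl})$. On this event $X_m=0$ for $l<m<k'+M$, while for $k'\le m\le l$,
\[
\EE\big[X_m\mathbf{1}\{L_k\le l\}\big]=p_m\EE[B_m]\tilde K'(P_{kl})=\frac{\rho_m}{\lambda\EE[K]}\tilde K'(P_{kl}).
\]
Take differences in $l$ and substitute in \eqref{eq:Sgen}. With \eqref{eq:tele} and \eqref{eq:fshift} this gives \eqref{eq:S}.
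\end{proof}

As $\langle\cdot\rangle$ is linear, each of these means involves one integral of a rational function. The formula in the introduction is \eqref{eq:W} for exhaustive service and $\chi=0$.

\begin{remark}
Take two exhaustive queues, called $1$ and $2$ in this remark, with $K\equiv1$ and deterministic switch-over times. Then $D=(1-\rho_1)(1-\rho_2)-\rho_1\rho_2z$, and \eqref{eq:W} becomes the classical formula (see \cite{Takagi1986})
\[
\EE[W_1]=\frac{(1-\rho_1)c}{2}+\frac{\lambda_1\EE[B_1^2]}{2(1-\rho_1)}+\frac{\rho_2^2\lambda_1\EE[B_1^2]+(1-\rho_1)^2\lambda_2\EE[B_2^2]}{2(1-\rho_1)(1-\rho)(1-\rho+2\rho_1\rho_2)}.
\]
\end{remark}

\begin{remark}
Formula \eqref{eq:W} is also suited to quadrature. The Laurent polynomial that is integrated in $\sum_jv_jJ_{lj}$ is the upper right entry of the ordered product
\[
\prod_{r\in\A_l}\begin{pmatrix}|E_r|^2&v_r\\0&|G_r|^2\end{pmatrix}.
\]
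At one point of the circle, prefix and suffix products of these nonnegative matrices give the values for all $l$ in $O(N)$ operations.
\end{remark}

\section{The cost of computing the means}
\label{sec:Cost}
We now evaluate the formulas exactly, without quadrature or root finding. An \emph{operation} is an addition, subtraction, multiplication, division or zero test of complex numbers. We count operations, not bits, and we do not study rounding errors. Roots of unity are taken as given; without them the bounds $O(N\log^2N)$ gain a factor $\log\log N$. We use two known facts.
\begin{itemize}
\item The product of two polynomials of degree $n$, and the first $n$ terms of a quotient of power series, cost $O(n\log n)$ operations. The B\'ezout coefficients of two coprime polynomials of degree at most $n$ cost $O(n\log^2n)$ operations \cite[Chapters 8, 9 and 11]{Gathen2013}.
\item If a straight-line program computes a rational function in $n$ operations, then all its first partial derivatives together can be computed in $O(n)$ operations \cite{Baur1983}.
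\end{itemize}
{\bf Step 1} integrates sums of products along the cycle, which suffices for independent locations. {\bf Step 2} reduces arbitrary batches to such sums, and {\bf Step 3} gives the operation counts.

\subsection{Step 1: Sums of products along the cycle}

\begin{definition}
A function $\varphi$ of indices $k_1,\dots,k_n\in\{1,\dots,M\}$ has \emph{product form} if
\[
\varphi(k_1,\dots,k_n)=\prod_{m=1}^Ma_m\big(\sgn(m-k_1),\dots,\sgn(m-k_n)\big),
\]
where the $3^nM$ factors are given Laurent polynomials. Here $n$ and the positive and negative degrees of the factors are bounded independently of $N$.
\end{definition}

\begin{lemma}
\label{lem:fast}
Let $\varphi$ have product form. In $O(N\log^2N)$ operations one can compute the Laurent polynomial $\sum_{k_1,\dots,k_n}\varphi$, and also all $M$ numbers $\sum_{k_2,\dots,k_n}\langle\varphi(k_1,\dots,k_n)\rangle$, $1\le k_1\le M$.
\end{lemma}
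\begin{proof}
Let $T_m$ be a matrix indexed by the subsets of $\{1,\dots,n\}$. For $I\subseteq I'$, its entry $(I,I')$ is $a_m$ evaluated at the signs $+1$ on $I$, $0$ on $I'\setminus I$, and $-1$ elsewhere. All other entries are zero. Tuples $(k_1,\dots,k_n)$ correspond one-to-one to increasing sequences of sets from $\emptyset$ to $\{1,\dots,n\}$, through $I_m=\{i:k_i\le m\}$. So $\sum\varphi$ is the entry $(\emptyset,\{1,\dots,n\})$ of $T_1\cdots T_M$. Multiplying along a balanced binary tree costs $O(N\log N)$ operations per level, hence $O(N\log^2N)$ in total. The same method gives $G$, $E$ and $D$.

To apply $\langle\cdot\rangle$ we need $O(N)$ Fourier coefficients of $|D|^{-2}$. Let $d=\deg D$ and $D^*(z)=z^dD(1/z)$. By Lemma \ref{lem:H}(iii), the zeros of $D$ lie outside the unit circle and those of $D^*$ inside. We can therefore compute polynomials $P_1,P_2$ with $P_1D+P_2D^*=1$. On the circle,
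\[
\frac1{|D|^2}=\frac{z^d}{DD^*}=z^d\Big(\frac{P_1}{D^*}+\frac{P_2}{D}\Big).
\]
Expand the first fraction at infinity and the second at zero. Both series converge on the circle, so two power series divisions give the Fourier coefficients.

Finally, take indeterminates $w_1,\dots,w_M$. The function $w_{k_1}\varphi$ has product form. Once the Fourier coefficients are known, the procedure above is a straight-line program for $\sum w_{k_1}\langle\varphi\rangle$. The partial derivatives with respect to $w_1,\dots,w_M$ are the required numbers.
\end{proof}

Product form is preserved under multiplication, and the following functions have it.
\begin{itemize}
\item A given scalar function of one index.
\item The indicators of $k_1<k_2$ and of $k_1=k_2$. Here only the factor at $m=k_1$ differs from one.
\item A product of periodic factors of bounded degree over $k_1+aM<r<k_2+bM$, for fixed integers $a,b$, with or without the end points. Indeed, the number of $r\equiv m \pmod M$ in this range is bounded, and is determined by $\sgn(m-k_1)$ and $\sgn(m-k_2)$.
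\end{itemize}
An index that ranges over a bounded number of cycles is handled by splitting the sum according to its cycle. The index $k'$ and the window $\A_k$ are handled by splitting according to the discipline of $k$. The only entry of $H$ that is not a product is $H_{jj}$. By Lemma \ref{lem:H}(i),
\begin{equation}
\label{eq:Hjj}
H_{jj}=U_{j+M,j}-\sum_{j<m<j+M}H_{mj},
\end{equation}
so this entry costs one extra summation index.

\subsection{Step 2: Arbitrary batches}
Multiply \eqref{eq:rec} by $x_k$ and take expectations. With $Z(k,l)=\EE[x_k\xi_l]$ we obtain
\begin{equation}
\label{eq:YW}
R(k,l)=\rho_l\sum_{m\in\A_l}R(k,m)+Z(k,l),\qquad l-M\le k\le l .
\end{equation}
By an \emph{array} we mean a function on $\{(k,l):|k-l|\le M\}$ with $R(k,l)=R(l,k)=R(k+M,l+M)$.

\begin{lemma}
\label{lem:sweep}
Let $Z$ be any given function with $Z(k+M,l+M)=Z(k,l)$.
\begin{enumerate}
\item[(i)] At most one array satisfies \eqref{eq:YW}.
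\item[(ii)] For every $\mu\in\mathbb{R}^M$, exactly one array satisfies the equations \eqref{eq:YW} with $k<l$ and has the row sums $\sum_{m=1}^MR(k,m)=\mu_k$, $1\le k\le M$. It can be computed in $O(N^2)$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $w_k=\rho_k+(1-\rho)/(2M)$ and $\|R\|=\max|R(k,l)|/(w_kw_l)$. The $w_k$ in a window sum to $(1+\rho)/2$. The difference $R$ of two solutions therefore satisfies $\|R\|\le\frac{1+\rho}{2}\|R\|$, and so it vanishes.

(ii) The free entries of an array are $R(k,k)$ and $R(k,k+M)$ for $1\le k\le M$, together with
\[
a_{kl}=R(k,l),\qquad b_{kl}=R(k,l-M)=R(l,k+M),\qquad 1\le k<l\le M .
\]
The entries $a_{kl}$ and $b_{kl}$ belong to the two complementary arcs between $k$ and $l$, like the distances $x$ and $1-x$ in \cite{Engels2023}. Put $d_{kl}=a_{kl}-b_{kl}$. Moving the range of summation away from $\{1,\dots,M\}$ gives
\[
\sum_{m=l+1-M}^{l}R(k,m)=\mu_k-\sum_{m=l+1}^Md_{km},\qquad \sum_{m=k}^{k+M-1}R(l,m)=\mu_l-\sum_{m=1}^{k-1}d_{ml}.
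\]
Moving either range one more step subtracts $d_{kl}$. Given the row sums, the equations \eqref{eq:YW} for $(k,l)$ and $(l,k+M)$ are thus equivalent to
\begin{align*}
a_{kl}+g_ld_{kl}&=\rho_l\Big(\mu_k-\sum_{m=l+1}^Md_{km}\Big)+Z(k,l),\\
b_{kl}+e_kd_{kl}&=\rho_k\Big(\mu_l-\sum_{m=1}^{k-1}d_{ml}\Big)+Z(l,k+M).
\end{align*}
The left-hand sides differ by $(1+g_l-e_k)d_{kl}$, and $1+g_l-e_k>0$. The right-hand sides contain only pairs that are further apart than $k$ and $l$. So these equations determine $d_{kl}$, $a_{kl}$ and $b_{kl}$ uniquely, in order of decreasing $l-k$. With running sums, each pair costs $O(1)$ operations. The row sums then determine $R(k,k)$. The remaining equations, for $(k,k+M)$, determine $R(k,k+M)$, whose coefficient is $1-e_k>0$.
\end{proof}

\begin{proposition}
\label{prop:allcov}
For arbitrary batches, all covariances $R(k,l)$ with $|k-l|\le M$ can be computed in $O(N^2)$ operations from the numbers $\rho_k$, $\sigma_{ij}$, $\EE[S_k]$ and $\Var(S_k)$.
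\end{proposition}
\begin{proof}
By Proposition \ref{prop:cov}, $Z(k,l)=0$ for $k\le l-M$. By \eqref{eq:rec},
\[
Z(k,l)=\rho_k\sum_{m\in\A_k}Z(m,l)+C_{kl}.
\]
With running sums, this gives all values of $Z$ in \eqref{eq:YW} in $O(N^2)$ operations.

Let $R^0$ be the array of Lemma \ref{lem:sweep}(ii) for $\mu=0$. Its defects in the diagonal equations are
\[
\Delta_l=\rho_l\sum_{m\in\A_l}R^0(l,m)+Z(l,l)-R^0(l,l).
\]
Then $R-R^0$ satisfies \eqref{eq:YW} with $Z(k,l)$ replaced by $\delta_{kl}\Delta_l$.

For any periodic $v\ge0$, the array $\hat R_v$ of \eqref{eq:Rhat} belongs to uncorrelated noise. By \eqref{eq:h} it satisfies \eqref{eq:YW} with $Z(k,l)$ replaced by $\delta_{kl}v_l/(1-e_l)$. By linearity this holds for every real periodic $v$. Lemma \ref{lem:sweep}(i) now shows that
\[
R=R^0+\hat R_v,\qquad\text{with }v_l=(1-e_l)\Delta_l .
\]
The row sums of $R^0$ vanish, so those of $R$ are $\mu_k=\sum_{j,m=1}^Mv_j\langle H_{kj}\overline{H_{mj}}\rangle$. By \eqref{eq:H} and \eqref{eq:Hjj}, this is a bounded number of sums of product form, and Lemma \ref{lem:fast} gives all $\mu_k$. A second application of Lemma \ref{lem:sweep}(ii) gives $R$.
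\end{proof}

\subsection{Step 3: The operation counts}

\begin{theorem}
\label{thm:cost}
Let $\lambda$ and the first two moments of all $B_l$ and $S_k$ be given. The following bounds do not depend on the load.
\begin{enumerate}
\item[(a)] With independent locations, all $N$ mean waiting times can be computed exactly in $O(N\log^2N)$ operations, from the $p_l$, $\EE[K]$ and $\EE[K^2]$.
\item[(b)] With independent locations and a given distribution of $K$ on $\{1,\dots,K_{\max}\}$, $\EE[S^B]$ can be computed exactly in $O(N\log^2N)$ operations. The constant depends only on $K_{\max}$.
\item[(c)] For arbitrary batches, all mean waiting times can be computed exactly in $O(N^2)$ operations, from the $\EE[K_i]$ and $\EE[K_iK_j]$. The same holds for $\EE[S^B]$ if the $\PP(L_k=l)$ and $\beta_k$ are given as well. With independent locations, these latter numbers cost $O(N^2)$ operations and evaluations of $\tilde K$ and $\tilde K'$.
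\end{enumerate}
\end{theorem}
\begin{proof}
(a) Split the sum in \eqref{eq:W} according to the cycle of $j$ and the discipline of $l$. The integrand of $v_jJ_{lj}$ then has product form in $(l,j)$. Lemma \ref{lem:fast} gives the sums over $j$ for all $l$ at once.

(b) We have $P_{kl}=\sum_{m=1}^lp_m-\sum_{m=1}^{k'-1}p_m$, and $\tilde K$ is a polynomial of degree at most $K_{\max}$. Each value of $\tilde K$ or $\tilde K'$ in \eqref{eq:S} is therefore a sum of boundedly many products of a function of $k$ and a function of $l$. Expand $\hat f$ by \eqref{eq:f}, \eqref{eq:Rhat}, \eqref{eq:H} and \eqref{eq:Hjj}. Then \eqref{eq:S} becomes a bounded number of sums of product form, with at most six indices each. Some are scalar, and to the others $\langle\cdot\rangle$ is applied. Lemma \ref{lem:fast} covers both kinds.

(c) The given moments determine the $\sigma_{ij}$, and Proposition \ref{prop:allcov} gives $Q$. All $\gamma_{ml}$ with $0\le l-m\le M$, all $f(k,l)$, and the sums \eqref{eq:Wgen} and \eqref{eq:Sgen} then follow from running sums and products. The last claim follows from the expressions in \eqref{eq:S}.
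\end{proof}

\begin{remark}
Part (a) is optimal up to the factor $\log^2N$, as there are $N$ outputs. For the mean waiting times, part (c) is optimal up to a constant factor. Indeed, by the pseudo-conservation law \cite{Boxma1989,Levy1991}, $\sum_l\rho_l\EE[W_l]$ depends on each of the $\binom N2$ inputs $\EE[K_iK_j]$ with $i\neq j$.
\end{remark}

\section{Bounds and the visit order}
\label{sec:Order}
The pseudo-conservation law concerns a sum over the queues at which one waits. The next identity concerns a sum over the queues that cause the waiting, and it holds for each queue separately. In this section $y=|s|^2$. On the unit circle $y=s+\bar s\in[0,4]$, so that
\begin{equation}
\label{eq:diff}
|G_j|^2-|E_j|^2=\rho_j\nu_j\,y .
\end{equation}

\begin{lemma}
\label{lem:dual}
For every queue $l$ we have $\sum_{j\in\A_l}\rho_j\nu_jJ_{lj}=\rho/(1-\rho)$.
\end{lemma}
\begin{proof}
By \eqref{eq:J} and \eqref{eq:diff}, the sum telescopes to $\langle(|G|^2-|E|^2)/y\rangle$. From $E=sD+zG$ we get
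\[
\frac{|G|^2-|E|^2}{y|D|^2}=-1-2\operatorname{Re}\frac{zG}{sD},\qquad |z|=1,\ z\neq1 .
\]
Since $D(1)=1-\rho$, the function $\frac{zG}{sD}-\frac1{(1-\rho)s}$ is analytic on the closed unit disc. Its average over the circle is its value at zero, which is $-1/(1-\rho)$. Further, $\operatorname{Re}(1/s)=1/2$ on the circle. The average of the right-hand side is therefore $-1+1/(1-\rho)$.
\end{proof}

From now on we assume independent locations, and that the queues are either all exhaustive or all gated. We \emph{attach} to each queue the switch-over before its visit in the exhaustive case, and the one after its visit in the gated case. Let $i^\circ$ be the switch-over attached to queue $i$, and define the index
\[
\kappa_i=\frac{v_i+v_{i^\circ}}{\rho_i\nu_i}.
\]
The window of a visit $l$ is a union of pairs $\{i,i^\circ\}$, and \eqref{eq:J} shows that $J_{li^\circ}=J_{li}$. So \eqref{eq:W} reads
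\begin{equation}
\label{eq:Wkappa}
\EE[W_l]=\frac{\nu_l}{2}\Big(c+\frac1c\sum_{\text{visits }i\in\A_l}\kappa_i\,\rho_i\nu_iJ_{li}\Big)-\frac{\chi}{2}.
\end{equation}
As $J_{li}>0$, Lemma \ref{lem:dual} gives the following.

\begin{corollary}
\label{cor:bounds}
With independent locations and a common discipline, every queue $l$ satisfies
\[
\frac{\nu_l}{2}\Big(c+\frac{\rho}{\alpha}\min_i\kappa_i\Big)-\frac\chi2\ \le\ \EE[W_l]\ \le\ \frac{\nu_l}{2}\Big(c+\frac{\rho}{\alpha}\max_i\kappa_i\Big)-\frac\chi2 .
\]
\end{corollary}

\begin{remark}
When all indices are equal, the bounds coincide, even if the loads differ. For a symmetric system with deterministic switch-over times they give
\[
\EE[W]=\frac1{2(1-\rho)}\Big(\big(1\pm\tfrac{\rho}{N}\big)\alpha+\lambda\EE[K]\EE[B^2]+\EE[B]\frac{\EE[K(K-1)]}{\EE[K]}\Big),
\]
with the plus sign for gated service. By Little's law, the limit $N\to\infty$ agrees with \cite[Lemma 1]{Engels2023}.
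\end{remark}

We now vary the cyclic order, and let each queue keep its attached switch-over time. For exhaustive service this is the usual model with set-up times. The quantities $c$, $\chi$, $D$ and $\kappa_i$ then do not depend on the order.

\begin{theorem}
\label{thm:order}
Assume independent locations, a common discipline, and switch-over times attached to the queues.
\begin{enumerate}
\item[(a)] A cyclic order minimizes $\EE[W_l]$ if and only if, after queue $l$, it visits the other queues in nondecreasing order of $\kappa_i$.
\item[(b)] Finding a cyclic order that minimizes the sum of the mean waiting times at two given queues is NP-hard. This holds even for gated service, $K\equiv1$, and deterministic service and switch-over times, with rational data written in binary.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let queue $j$ directly follow queue $i$, both different from $l$, and interchange them. By \eqref{eq:J}, only the terms of $i$ and $j$ in \eqref{eq:Wkappa} change. Let $\Pi$ be the product of $|E_r|^2$ over the stages of $\A_l$ before these two queues, and of $|G_r|^2$ over the stages after them. Before the interchange, the two terms add up to
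\[
\big\langle\Pi\,\big(\kappa_i\rho_i\nu_i|G_j|^2+\kappa_j\rho_j\nu_j|E_i|^2\big)\big\rangle .
\]
Afterwards the roles of $i$ and $j$ are reversed. By \eqref{eq:diff}, the interchange lowers $\EE[W_l]$ by
\[
\frac{\nu_l}{2c}\,\rho_i\nu_i\rho_j\nu_j\,(\kappa_i-\kappa_j)\,\langle y\Pi\rangle ,
\]
and $\langle y\Pi\rangle>0$. So every unsorted order can be strictly improved, and all sorted orders give the same value.

(b) We reduce from the NP-complete partition problem \cite{Karp1972}: given positive integers $n_1,\dots,n_m$ with sum $n$, decide whether some subset has sum $n/2$. Put $\epsilon=1/(20n^3)$. Take $m$ ordinary gated queues with $\rho_i=\epsilon n_i$ and $B_i=\nu_i$, and two special gated queues with load $\epsilon$ and service time $2(1+\epsilon)$. All switch-overs take one time unit. Then $\rho<1$. The ordinary queues have index $c$, and the special ones have index $2c$.

The special queues divide the ordinary ones into two arcs $I$ and $I^c$, and every such division occurs for some order. Apply \eqref{eq:Wkappa} to the two special queues. By Lemma \ref{lem:dual}, the common part $c$ of all indices contributes a constant. The term of a special queue in its own waiting time does not depend on the order either. With $w_i=\rho_i\nu_i$, the objective is therefore an increasing affine function of
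\[
\Phi(I)=\Big\langle\prod_{i\in I}(1+w_iy)+\prod_{i\in I^c}(1+w_iy)\Big\rangle .
\]
Write $w(I)$ and $n(I)$ for sums over $I$, and $w=\sum_{i=1}^mw_i$. We have $\epsilon n_i\le w_i\le\epsilon n_i(1+\epsilon n)$ and $\epsilon n\le1/20$, so $w\le1.05\,\epsilon n<1/4$.

Expand the integrand in powers of $y$. The coefficients of $1$ and $y$ do not depend on $I$. The coefficient of $y^2$ is a constant minus $w(I)w(I^c)$. As $0\le y\le4$, the remaining terms add up to a value between $0$ and
\[
y^2\sum_{r\ge3}\frac{4^{r-2}w^r}{r!}\le w^3y^2\le2\epsilon^3n^3y^2 .
\]
Also $0\le w(I)w(I^c)-\epsilon^2n(I)n(I^c)\le\epsilon^3n^3$. Hence $\Phi(I)/\langle y^2\rangle$ equals a constant minus $\epsilon^2n(I)n(I^c)$, up to an error of at most $2\epsilon^3n^3=\epsilon^2/10$. An optimal order therefore maximizes the integer $n(I)n(I^c)$, and this decides the partition problem.
\end{proof}

\end{document}
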